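# The Variance of AND/OR Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

AND/OR importance sampling is known to have variance no larger than that of importance sampling. This paper determines the size of the gain, on AND/OR trees and graphs, for every discrete model and every sample size $N$. We show that the ratio of the two variances is exactly $\mathbb E[\Lambda^{N-1}]$, for an explicitly constructed random variable $\Lambda\in(0,1]$ that does not depend on $N$. We then bound the variance from above and below by one closed-form function of the model. The bounds need no assumption on the weights, on mixing, or on how often nodes are visited. They give a necessary and sufficient condition for polynomially many samples to reach a prescribed variance.

## 1 Introduction

The probability of evidence, the partition function and the number of solutions of a constraint network are all sums of the form $M=\sum_x f(x)$. Importance sampling estimates $M$ by averaging the weight $w=f/Q$ over $N$ samples from a proposal $Q$. Its variance $V_{IS}=\mathrm{Var}(w)/N$ is often exponential in the number of variables.

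AND/OR importance sampling [Gogate and Dechter, 2008] recombines the same samples on an AND/OR tree or graph. Its main guarantee, given in Theorems 4.1 and 5.5 of that paper, is the ordering $V_{AOG}\le V_{AOT}\le V_{IS}$. The ordering leaves open whether the gain is negligible or exponential. The difficulty is that the estimator divides by random visit counts, which are correlated with each other and with the weights.

Our main idea is to absorb each such division into a change of the proposal. For the variance $V_N$ of either AND/OR mean, this yields

$$V_N=V_{IS}\,\mathbb E[\Lambda^{N-1}]\qquad\text{and}\qquad \frac{u(N+k-2)}{N}\le V_N\le\frac{u\big((N-1)/k\big)}{N}.$$

Here $k$ is the number of clusters in the decomposition, which is at most the number of variables. The function $u$ is explicit and nonincreasing, with $u(0)=\mathrm{Var}(w)$. The earlier bound $V_N\le V_{IS}$ is thus the result of replacing $\Lambda$ by $1$, or the argument of $u$ by $0$.

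Section 2 gives background. Section 3 derives the exact formula and Section 4 the two-sided bound. Section 5 narrows the bound when separator assignments are not rare, and Section 6 examines tightness. Section 7 discusses earlier work and concludes.

## 2 Preliminaries

All variables have finite domains, and $x_A$ is the restriction of an assignment $x$ to a set $A$ of variables. The support $\Omega$ of $Q$ contains that of $f$, so $M=\mathbb E_Q[w]$. Unless stated otherwise, $w$ may be any nonconstant real function on $\Omega$. The samples $x^1,\dots,x^N$ are independent draws from $Q$, and $\#(x_A)$ is the number of them that agree with $x_A$. The empty assignment has count $N$ and probability $1$. We set $0/0=0$.

### 2.1 AND/OR sample means

**Definition 2.1 (Cluster Sequence).** Let $C_1,\dots,C_k$ be sets that cover the variables. Define the *separators* $S_i=C_i\cap(C_1\cup\dots\cup C_{i-1})$, and put $R_i=C_i\setminus S_i$. The sets form a *cluster sequence* if each $S_i$ with $i\ge2$ lies in a single earlier cluster. A distribution is *compatible* with the sequence if it is a product of nonnegative functions of single clusters.

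We assume that $Q$ is compatible, and use two standard facts about junction trees [Lauritzen, 1996].

* **(J1)** For any distribution $\rho$, the product $\prod_i\rho(x_{R_i}\mid x_{S_i})$ is a distribution with the same cluster marginals as $\rho$. It equals $\rho$ when $\rho$ is compatible.
* **(J2)** A cluster sequence can be reordered to start with any given cluster, without changing the multiset of separators.

**Definition 2.2 (Sample Mean).** For a function $g$ on $\Omega$, let

$$\widehat Q(x)=\prod_{i=1}^k\frac{\#(x_{C_i})}{\#(x_{S_i})},\qquad \mu_N(g)=\sum_x\widehat Q(x)g(x).$$

We write $V_N=\mathrm{Var}(\mu_N(w))$. By (J1), $\widehat Q$ is a distribution on $\Omega$.

**Example 2.3.** List the variables of a pseudo-tree with ancestors first. Let $S_i$ be the ancestors whose values identify an OR node of $X_i$: all ancestors in the AND/OR tree, and the context in the AND/OR graph. The sets $C_i=S_i\cup\{X_i\}$ form a cluster sequence, since $S_i$ lies in the cluster of the parent of $X_i$.

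Compatibility says that the proposal for $X_i$ depends only on its OR node, as the arc labels require. An OR node averages its children with coefficients $\#(x_{C_i})/\#(x_{S_i})$, and the arc weights of a solution tree multiply to $w(x)$. Expanding the value of the root therefore gives $\mu_N(w)$, for both the tree and the graph.

For the tree, the factors telescope along paths. We may then use the root-to-leaf paths as clusters, so that $k$ is the number of leaves.

### 2.2 The sample mean as a conditional expectation

Let $\mathcal T$ be the collection of all cluster counts. The facts in this subsection belong to the classical theory of decomposable contingency tables [Sundberg, 1975, Lauritzen, 1996]. We include their short proofs.

LEMMA **2.4.** $\mu_N(g)=\mathbb E[g(x^1)\mid\mathcal T]$.

*Proof.* By compatibility, all sample sequences with given counts are equally likely. Filling in $R_1,R_2,\dots$ in turn shows that their number is

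$$\prod_{i=1}^k\frac{\prod_{x_{S_i}}\#(x_{S_i})!}{\prod_{x_{C_i}}\#(x_{C_i})!}.$$

Suppose that all cluster counts of $x$ are positive. The sequences with $x^1=x$ are counted by the same formula, after lowering by one each count that agrees with $x$. The ratio of the two numbers is $\widehat Q(x)$. If some cluster count of $x$ is zero, then $\Pr(x^1=x\mid\mathcal T)=0=\widehat Q(x)$. □

COROLLARY **2.5.** *(a) $\mu_N(w)$ is unbiased. If $Q$ is compatible with two cluster sequences, and each cluster of the first lies in a cluster of the second, then the variance for the first is at most that for the second.*

*(b) Fix $w$. Let $T$ be a function of the samples with $\mathbb E_{Q'}[T]=\mathbb E_{Q'}[w]$ for every compatible $Q'$ with support $\Omega$. Then $\mathrm{Var}_Q(T)\ge V_N$.*

*Proof.* In (a), the counts of the first sequence are functions of those of the second, so Jensen's inequality applies.

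In (b), the function $d(\mathcal T)=\mathbb E[T\mid\mathcal T]-\mu_N(w)$ does not depend on $Q'$. It has mean zero under $Q'\propto\prod_i\psi_i(x_{C_i})$ on $\Omega$, for all positive $\psi$. Up to normalization, this mean is a polynomial in the entries of $\psi$, with one monomial for each value of $\mathcal T$. Hence $d=0$, and Jensen's inequality applies again. □

## 3 The Exact Variance

We first split the variance into parts that involve one cluster fewer. We then remove the random counts from these parts.

### 3.1 Computing variance by parts

Write $\|g\|^2=\mathbb E_Q[g^2]$. For $g$ with mean zero, put

$$U_N(Q,g)=N\,\mathbb E_Q[\mu_N(g)^2].$$

Then $NV_N=U_N(Q,w-M)$. When $k=1$, we have $U_N(Q,g)=\|g\|^2$.

Let $k\ge2$ and $S=S_k$. Write $x=(y,r)$, where $r=x_{R_k}$. The marginal $Q^-$ of $y$ is compatible with the first $k-1$ clusters, and functions of $y$ are always averaged using these clusters.

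For each assignment $s$ of $S$ with $q_s=Q(s)>0$, choose an orthonormal basis $1,e_{s,1},e_{s,2},\dots$ of $L^2(Q(r\mid s))$ by Gram–Schmidt in a fixed order. For $y_S=s$, expand

$$g(y,r)=\bar g(y)+\sum_j\big(b_{s,j}+h_{s,j}(y)\big)e_{s,j}(r).\tag{1}$$

Here $\bar g=\mathbb E[g\mid y]$, each $b_{s,j}$ is a constant, and each $h_{s,j}$ has mean zero and vanishes unless $y_S=s$. Orthogonality gives

$$\|g\|^2=\|\bar g\|^2+\beta+\sum_{s,j}\|h_{s,j}\|^2,\tag{2}$$

where $\beta=\sum_{s,j}q_sb_{s,j}^2=\big\|\mathbb E[g\mid x_{C_k}]-\mathbb E[g\mid x_{S_k}]\big\|^2$.

LEMMA **3.1** (Variance by Parts). *Let $A_N(h_{s,j})=N\,\mathbb E[\mu_N(h_{s,j})^2/\#(s)]$. Then*

$$U_N(Q,g)=U_N(Q^-,\bar g)+\beta+\sum_{s,j}A_N(h_{s,j}).\tag{3}$$

*Proof.* Let $\bar e_{s,j}$ be the average of $e_{s,j}$ over the samples that agree with $s$. By Equation 1,

$$\mu_N(g)=\mu_N(\bar g)+\sum_{s,j}\Big(b_{s,j}\frac{\#(s)}N+\mu_N(h_{s,j})\Big)\bar e_{s,j}.$$

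If $\#(s)=0$, then $\mu_N(h_{s,j})=0$ and the term vanishes. Given $y^1,\dots,y^N$, the remaining $\bar e_{s,j}$ are uncorrelated, with mean zero and variance $1/\#(s)$. So the term $(s,j)$ contributes

$$q_sb_{s,j}^2+2b_{s,j}\,\mathbb E[\mu_N(h_{s,j})]+A_N(h_{s,j})$$

to $U_N(Q,g)$. The middle term is zero by Lemma 2.4. □

### 3.2 Removing the random counts

Fix $h=h_{s,j}$ and $q=q_s$. For $0<z\le1$, define

$$\lambda=1-q+qz,\qquad Q_z(y)=\frac{Q^-(y)\,z^{\mathbf 1[y_S=s]}}{\lambda},\qquad q_z=Q_z(s)=\frac{qz}{\lambda}.$$

The distribution $Q_z$ is compatible with the first $k-1$ clusters, because $S$ lies in one of them. Since $h$ is supported on $y_S=s$, it still has mean zero under $Q_z$, and

$$\mathbb E_{Q_z}[h^2]=\frac z\lambda\,\|h\|^2.\tag{4}$$

The likelihood ratio of $N$ samples from $Q_z$ to $N$ samples from $Q^-$ is $z^{\#(s)}/\lambda^N$. The identity $1/m=\int_0^1z^{m-1}dz$ for $m\ge1$ therefore gives

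$$A_N(h)=\int_0^1\frac{\lambda^N}{z}\,U_N(Q_z,h)\,dz.\tag{5}$$

Equations 3 and 5 form a closed recursion, which the following procedure solves.

**Definition 3.2 (Reduction Variable).** Start from $(Q,g)$ with $g\ne0$ and $\Lambda=1$. While more than one cluster remains, pick a term on the right of Equation 2 with probability proportional to its value.

* If the term is $\beta$, stop.
* If it is $\|\bar g\|^2$, continue with $(Q^-,\bar g)$.
* If it is $\|h_{s,j}\|^2$, draw $z$ uniformly from $(0,1)$, multiply $\Lambda$ by $\lambda$, and continue with $(Q_z,h_{s,j})$.

Denote the final value by $\Lambda(Q,g)$, and write $\Lambda$ for $\Lambda(Q,w-M)$.

THEOREM **3.3** (Exact Variance). *For every $N\ge1$,*

$$V_N=V_{IS}\;\mathbb E[\Lambda^{N-1}].$$

*Proof.* We show $U_N(Q,g)=\|g\|^2\,\mathbb E[\Lambda(Q,g)^{N-1}]$ for all $(Q,g)$, by induction on $k$. The case $k=1$ is immediate. For a nonzero $h=h_{s,j}$, Equations 4 and 5 and the induction hypothesis give

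$$A_N(h)=\|h\|^2\int_0^1\mathbb E\big[(\lambda\,\Lambda(Q_z,h))^{N-1}\big]\,dz.$$

The three kinds of terms in Equation 3 now match the three choices in Definition 3.2. □

COROLLARY **3.4.** *The sequence $NV_N$ is completely monotone, and hence nonincreasing and log-convex. Its limit is*

$$\sigma^2=\sum_{i=1}^k\big\|\mathbb E[w\mid x_{C_i}]-\mathbb E[w\mid x_{S_i}]\big\|^2.$$

*If $w$ is a sum of functions of single clusters, then $V_N=V_{IS}$ for all $N$. Otherwise $V_N/V_{IS}$ is strictly decreasing in $N$.*

*Proof.* The moments of a variable in $(0,1]$ are completely monotone and tend to $\Pr(\Lambda=1)$. They decrease strictly unless $\Lambda=1$ almost surely. We have $\Lambda=1$ exactly when no $h$ term is picked, which has probability $\sigma^2/\mathrm{Var}(w)$.

If this probability is $1$, then all the $h$ terms vanish at every stage, and Equation 1 writes $w$ as a sum of cluster functions. Conversely, for such a sum, (J1) shows that $\mu_N(w)$ is the ordinary sample average. □

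**Example 3.5.** Take the clusters $\{X_0,X_1\}$ and $\{X_0,X_2\}$, with $w=w_1(x_0,x_1)\,w_2(x_0,x_2)$. Let $v_i(s)$ be the variance of $w_i$ given $X_0=s$. Then $\sum_j\|h_{s,j}\|^2=q_sv_1(s)v_2(s)$, and

$$V_{IS}-V_N=\frac1N\sum_sq_s\,v_1(s)\,v_2(s)\left(1-\frac{1-(1-q_s)^N}{Nq_s}\right).$$

This is the case considered in Equation 16 of [Gogate and Dechter, 2008], whose expression still contains the random counts.

## 4 Variance Reduction

The law of $\Lambda$ is defined recursively. In this section we bound its moments on both sides by a closed-form expression.

### 4.1 The variance profile

**Definition 4.1 (Variance Profile).** For $t\ge0$, generate a pair $(x,x')$ cluster by cluster. If $x_{S_i}=x'_{S_i}=a$, then with the *copying probability* $\theta_{i,a}=1/(1+tQ(a))$ both receive one common draw of $R_i$ from $Q(\cdot\mid a)$. In all other cases they receive independent draws from their own conditionals. For $g$ with mean zero, let

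$$D_t(Q,g)=(1+t)\,\mathbb E[g(x)g(x')].$$

The *variance profile* is $u(t)=D_t(Q,w-M)$.

Both $x$ and $x'$ have law $Q$. For $t>0$ their joint law is $Q(x)Q(x')K_t(x,x')$, where

$$K_t(x,x')=\prod_{i=1}^k\frac{t+\mathbf 1[x_{C_i}=x'_{C_i}]/Q(x_{C_i})}{t+\mathbf 1[x_{S_i}=x'_{S_i}]/Q(x_{S_i})}.\tag{6}$$

Thus

$$u(t)=(1+t)\Big(\sum_{x,x'\in\Omega}f(x)f(x')K_t(x,x')-M^2\Big).\tag{7}$$

The $i$-th factor of $K_t$ is $1$ if the two separator assignments differ. If both equal $a$, and $R_i$ takes the values $r$ and $r'$, the factor is

$$1+\theta_{i,a}\Big(\frac{\mathbf 1[r=r']}{Q(r\mid a)}-1\Big)=1+\theta_{i,a}\sum_je_{a,j}(r)\,e_{a,j}(r'),\tag{8}$$

with a basis chosen as in Section 3.1.

LEMMA **4.2.** *If $k=1$, then $D_t(Q,g)=\|g\|^2$. If $k\ge2$, then*

$$D_t(Q,g)=D_t(Q^-,\bar g)+\beta+\sum_{s,j}\frac{D_t(Q^-,h_{s,j})}{1+tq_s}.\tag{9}$$

*Proof.* The case $k=1$ follows from the definition. For $k\ge2$, we may assume $t>0$ by continuity. Let $G_{s,j}=b_{s,j}\mathbf 1[y_S=s]+h_{s,j}$. Equations 1 and 8 give

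$$D_t(Q,g)=D_t(Q^-,\bar g)+\sum_{s,j}\frac{(1+t)\,\mathbb E[G_{s,j}(y)G_{s,j}(y')]}{1+tq_s}.$$

By Equation 6, the law of $y'$ given $y$ is the product in (J1) formed from $\rho=(\delta_y+tQ^-)/(1+t)$. Hence, for any function $G$ and any function $\phi$ of a single cluster,

$$(1+t)\,\mathbb E[G(y)\phi(y')]=\mathbb E_{Q^-}[G\phi]+t\,\mathbb E_{Q^-}[G]\,\mathbb E_{Q^-}[\phi].$$

Take $\phi=\mathbf 1[y_S=s]$. The right side is $q_s(1+tq_s)$ for $G=\phi$, and zero for $G=h_{s,j}$. Since the pair is exchangeable, the numerator above equals $b_{s,j}^2q_s(1+tq_s)+D_t(Q^-,h_{s,j})$. □

Iterating Equation 9 writes $u(t)-\sigma^2$ as a nonnegative combination of products of between $1$ and $k-1$ factors of the form $1/(1+tq)$. So $u$ is nonincreasing, from $u(0)=\mathrm{Var}(w)$ to the limit $\sigma^2$, and

$$u(t)\le(T/t)^{k-1}u(T)\qquad\text{for }0<t\le T.\tag{10}$$

### 4.2 Two-sided bounds

To compare Equations 3 and 9, we need to know how $D_t$ responds to the change of proposal in Section 3.2.

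LEMMA **4.3.** *In the notation of Section 3.2, for $t>0$,*

$$\lambda^{k-1}\,\frac{D_t(Q^-,h)}{q(1+tq)}\;\le\;\frac{D_t(Q_z,h)}{q_z(1+tq_z)}\;\le\;\lambda^{-t(k-1)}\,\frac{D_t(Q^-,h)}{q(1+tq)}.$$

*Proof.* By (J2) and Equation 6, we may reorder the $k-1$ clusters so that $S\subseteq C_1$, without changing $D_t$. Then $Q_z$ and $Q^-$ have the same conditionals at every step $i\ge2$. They also give $y_{C_1}$ the same law conditional on $s$.

Generate the pair $(y,y')$ from $Q_z$. The product $h(y)h(y')$ vanishes outside the event $y_S=y'_S=s$, which has probability $q_z(1+tq_z)/(1+t)$. Given this event, the first step makes a common draw from $Q^-(y_{C_1}\mid s)$ with probability $1/(1+tq_z)$, and two independent draws otherwise. Therefore

$$\frac{D_t(Q_z,h)}{q_z(1+tq_z)}=F(\theta^z),$$

where $\theta^z$ lists the copying probabilities of the $k-1$ steps. By Equation 8,

$$F(\theta)=\sum_{y,y'}Q^-(y\mid s)\,Q^-(y'\mid s)\,h(y)h(y')\prod_{i=1}^{k-1}\Big(1+\sum_{a,j}\theta_{i,a}\,\phi_{i,a,j}(y)\,\phi_{i,a,j}(y')\Big).$$

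Here $\phi_{i,a,j}$ is the indicator of the separator assignment $a$ times a nonconstant basis function for step $i$. For $i=1$, the only assignment is $a=s$.

The polynomial $F$ does not depend on $z$ and has degree at most $k-1$. Multiplying out the product shows that each coefficient is a sum of squares, and so is nonnegative.

Each coordinate of $\theta^z$ has the form $1/(1+tp_z)$, where $p_z$ is the $Q_z$-probability of a fixed event. Let $p$ be the probability of this event under $Q^-=Q_1$. Since $\lambda Q_z\le Q^-$, we have $\lambda p_z\le p$ and $\lambda(1-p_z)\le1-p$. The second inequality gives $p-p_z\le1-\lambda$. Hence

$$\lambda\le\frac{1+tp}{1+tp_z}\le1+t(1-\lambda)\le e^{t(1-\lambda)}\le\lambda^{-t}.$$

Thus $\lambda\theta^1\le\theta^z\le\lambda^{-t}\theta^1$ in every coordinate. Applying these bounds to each monomial of $F$ proves the lemma. □

THEOREM **4.4** (Variance Reduction). *For every cluster sequence of length $k$, every compatible $Q$, every $w$ and every $N\ge1$,*

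$$\frac{u(N+k-2)}{N}\;\le\;V_N\;\le\;\frac{u\big((N-1)/k\big)}{N}\;\le\;V_{IS}.$$

*The lower bound holds for every estimator $T$ as in Corollary 2.5(b).*

*Proof.* Fix $N$ and $t>0$. We prove two claims for all $(Q,g)$, by induction on $k$:

1. If $t\ge N+k-2$, then $U_N(Q,g)\ge D_t(Q,g)$.
2. If $kt\le N-1$, then $U_N(Q,g)\le D_t(Q,g)$.

For $k=1$, both quantities equal $\|g\|^2$. Each condition remains true when $k$ is lowered, so the induction hypothesis applies to $(Q^-,\bar g)$ and to every $(Q_z,h)$. By Equations 3 and 9, it remains to compare $A_N(h)$ with $D_t(Q^-,h)/(1+tq)$. We use $q_z/q=z/\lambda$ and the identity

$$\int_0^1\lambda^t(1+tq_z)\,dz=\int_0^1\frac{d}{dz}\big(z\lambda^t\big)\,dz=1.\tag{11}$$

For the first claim, Equation 5, the induction hypothesis and Lemma 4.3 give

$$A_N(h)\ge\frac{D_t(Q^-,h)}{1+tq}\int_0^1\lambda^{N+k-2}(1+tq_z)\,dz.$$

The exponent is at most $t$ and $\lambda\le1$, so the integral is at least $1$ by Equation 11.

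For the second claim, the same steps give

$$A_N(h)\le\frac{D_t(Q^-,h)}{1+tq}\int_0^1\lambda^{N-1-t(k-1)}(1+tq_z)\,dz.$$

Now the exponent is at least $t$, so the integral is at most $1$. This completes the induction.

Take $g=w-M$. An argument of $u$ in the theorem is zero only when $N=1$, and then $V_1=u(0)$. The last inequality holds because $u$ is nonincreasing. The statement about $T$ follows from Corollary 2.5(b). □

COROLLARY **4.5** (Sample Size). *Let $M\ne0$ and $\varepsilon>0$, and let $t_\varepsilon$ be the least $t\ge0$ with $u(t)\le\varepsilon M^2(1+t)$. To have $V_N\le\varepsilon M^2$, it is necessary that $N\ge t_\varepsilon-k+2$ and sufficient that $N\ge kt_\varepsilon+1$.*

*Proof.* If $V_N\le\varepsilon M^2$, then $u(N+k-2)\le\varepsilon M^2N\le\varepsilon M^2(N+k-1)$. If $N\ge kt_\varepsilon+1$, then $V_N\le u(t_\varepsilon)/(1+t_\varepsilon)$. □

So, for any family of models and proposals, polynomially many samples achieve relative variance $\varepsilon$ if and only if $t_\varepsilon$ is polynomial in the number of variables.

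## 5 Estimation with Frequent Separators

The upper bound in Theorem 4.4 divides the sample size by $k$. When separator assignments are not rare, a subtraction suffices. Let $q_*$ be the least positive probability of a separator assignment.

THEOREM **5.1.** *Let $t>0$ and $m=\lceil\ln(1+tq_*)/q_*\rceil$. If $N\ge1+t+(k-1)m$, then $V_N\le u(t)/N$.*

*Proof.* The function $\ln(1+tq)/q$ decreases in $q$, so $(1-q)^m\le1/(1+tq)$ for all $q\in[q_*,1]$. Put $L=N-m$. We show that whenever $L\ge1+t$,

$$A_N(h)\le\frac{U_L(Q^-,h)}{1+tq}\qquad\text{for }h=h_{s,j},\ q=q_s.\tag{12}$$

Induction on $k$, with $t$ and $m$ fixed, then gives $U_N\le D_t$ by Equations 3 and 9.

Consider the samples $y^1,\dots,y^N$ and their counts $\mathcal T$. Let $I$ be the set of indices of the samples that agree with $s$, and let $B=N\mu_N(h)/|I|$. Put

$$a_N=\mathbb E[B^2\mid1\in I],\qquad c_N=\mathbb E[B^2\mid1,2\in I].$$

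By exchangeability,

$$A_N(h)=\frac{\mathbb E[|I|B^2]}N=qa_N,\qquad U_N(Q^-,h)=\frac{\mathbb E[|I|^2B^2]}N=q\big(a_N+(N-1)qc_N\big).\tag{13}$$

Lemma 2.4 gives $B=\mathbb E[h(y^1)\mid\mathcal T,\,1\in I]$. Permuting the samples $2,\dots,N$ shows that also $B=\mathbb E[h(y^1)\mid\mathcal T,I]$ on the event $1\in I$.

For a set $J$ of indices containing $1$, let $B_J$ be the same statistic computed from the samples in $J$. On the same event, $B_J$ is the conditional expectation of $h(y^1)$ given more information: the counts of $J$, the set $I$, and all samples outside $J$. By Jensen's inequality,

$$\mathbb E[B^2\mid I]\le\mathbb E[B_J^2\mid I]\qquad\text{when }1\in I.$$

The right side depends on $I$ only through $I\cap J$. Since the inequality holds for each value of $I$, we may choose $J$ as a function of $I$. We make two choices, noting that $L\ge2$.

* Take $J=\{1,\dots,L\}$. This gives $a_N\le a_L$.
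* Take the same set, but replace $L$ by the first element of $I$ among the last $m$ indices, if there is one. This gives $a_N\le pa_L+(1-p)c_L$, where $p=(1-q)^m$.

The number $\theta=1/(1+tq)$ lies in $[p,1]$. A convex combination of the two bounds therefore yields

$$a_N\le\theta a_L+(1-\theta)c_L=\theta\,(a_L+tq\,c_L).$$

Since $t\le L-1$, Equation 13 now gives Equation 12. □

COROLLARY **5.2.** *If $k^2\ln(1+N)/(q_*N)\to0$, then $V_N=(1+o(1))\,u(N)/N$, uniformly over the weights and the domain sizes.*

*Proof.* Put $t=N-1-(k-1)\lceil\ln(1+N)/q_*\rceil$. By Theorems 4.4 and 5.1, both $NV_N$ and $u(N)$ lie between $u(N+k)$ and $u(t)$. The ratio of these endpoints tends to $1$ by Equation 10. □

The profile can also be bounded by local quantities. Let $f$ be a product of nonnegative cluster functions, and let $\pi=f/M$ be the posterior. Measure the error of the proposal by

$$\delta_i=\max_{a:\,\pi(a)>0}\ \sum_r\frac{\pi(r\mid a)^2}{Q(r\mid a)}-1,\qquad\Delta=\sum_{i=1}^k\delta_i,$$

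where $a$ and $r$ range over the assignments of $S_i$ and $R_i$.

COROLLARY **5.3.** *If $N\ge1+\Delta/q_*+(k-1)\lceil\ln(1+\Delta)/q_*\rceil$, then*

$$\frac{V_N}{M^2}\le\frac{2\Delta}{q_*N}.$$

*Proof.* In Equation 7, sum out both copies of $R_k,R_{k-1},\dots$ in turn. By Equation 8, step $i$ contributes a factor of at most $1+\delta_i/(1+tq_*)$. Hence

$$u(t)\le M^2(1+t)\big(e^{\Delta/(1+tq_*)}-1\big).$$

At $t=\Delta/q_*$ the exponent is below $1$, so $u(t)\le2M^2\Delta(1+t)/(1+tq_*)\le2M^2\Delta/q_*$. Apply Theorem 5.1. □

For comparison, if each maximum defining $\delta_i$ is attained at every $a$, then $NV_{IS}/M^2=\prod_i(1+\delta_i)-1$. The local errors multiply under importance sampling and add under AND/OR sampling. By Corollary 2.5(a), the bound may be computed from any coarser cluster sequence. Its clusters can be large, so the treewidth need not be small.

## 6 Tightness

**The lower bound.** Suppose that all separators are empty. Then $q_s=1$, $\#(s)=N$ and $A_N(h)=U_N(Q^-,h)/N$. Equation 3 coincides with Equation 9 at $t=N-1$, so $NV_N=u(N-1)$. As $u$ is strictly decreasing unless it is constant, the argument $N+k-2$ in Theorem 4.4 cannot be lowered below $N-1$. We do not know the best value in between.

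**The upper bound.** The division by $k$ cannot be avoided, even on AND/OR trees.

PROPOSITION **6.1.** *Let $k,N\ge2$ and $t>(N-1)(1-2^{1-k})/(k-1)$. There is a model with $k$ clusters for which $NV_N>u(t)$.*

*Proof.* Take a star with clusters $\{X_0,X_i\}$ for $1\le i\le k$. Under $Q$ the variables are independent, $X_0$ is binary with $Q(X_0=1)=q$, and each leaf is uniform on $\{1,\dots,d\}$. Let $f$ be the indicator of the all-ones assignment, so $M=1$.

Let $n=\#(X_0=1)$. The sample mean is zero if $n=0$. Otherwise

$$\mathbb E[\mu_N(w)^2\mid n]=\Big(\frac n{Nq}\Big)^2\Big(1+\frac{d-1}n\Big)^k.$$

Let $n'$ be binomial with parameters $N-1$ and $q$. This formula and Equation 7 give, as $d\to\infty$,

$$qd^{-k}NV_N\to\mathbb E[(1+n')^{1-k}],\qquad qd^{-k}u(t)\to(1+tq)^{1-k}.$$

For small $q$, the first limit is $1-(N-1)(1-2^{1-k})q+O(q^2)$, and the second is $1-(k-1)tq+O(q^2)$. The assumption on $t$ makes the first larger. Choose $q$ small and then $d$ large. □

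Thus the argument $(N-1)/k$ is the best possible for $k=2$, and is within a factor $k/(k-1)$ of the best possible for every $k\ge2$.

## 7 Related Work and Summary

The estimators studied here and their variance ordering are due to [Gogate and Dechter, 2008, Gogate and Dechter, 2012]. Their combination with cutset sampling appears in [Gogate and Dechter, 2010]. When all separators are empty, the sample mean is a product-form estimator, whose exact variance and minimum-variance property are given in [Kuntz et al., 2022]. That paper also treats conditional independence with prescribed numbers of samples. In both of its settings the denominators are deterministic.

For chains, the AND/OR graph mean is the marginalized importance sampling estimator of [Xie et al., 2019], which is the closest finite-sample analysis with random counts that we know. They bound the mean squared error of a clipped version from above, with the leading term of Corollary 3.4. Their conditions include $N>16\log N/q_*$, and their remainder involves the largest importance ratios. The step of removing the last cluster by conditioning, used in Lemma 3.1, appears in their proof. They then set aside the event that a count is small. Equation 5 handles that event exactly, which is why our bounds are two-sided and hold at every sample size.

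The pair in Definition 4.1 is the doubled network of [Hooper et al., 2009] for the hyper-Dirichlet law of [Dawid and Lauritzen, 1993] with parameter $tQ$. There it measures Bayesian uncertainty about a query. Our contribution is its comparison with the sampling variance $V_N$. Two-replica variance formulas are also known for particle filters [Cérou et al., 2011]. Monotonicity of the sample size times the variance is known for U-statistics [Hoeffding, 1948] and for Pitman estimators [Kagan et al., 2013].

In summary, the inequality $V_N\le V_{IS}$ can be strengthened to an exact identity and to a two-sided closed-form bound, on both AND/OR trees and AND/OR graphs. The results assume finite domains and independent samples from a compatible proposal. Evaluating $u$ exactly takes inference in the doubled network, so on hard models it must itself be bounded, as in Corollary 5.3.
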